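\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\Er}{\operatorname{Er}}
\newcommand{\sr}{{}^sr_q[F](\bx,\by)}
\newcommand{\uss}{\overline{|\nabla F|}{}^{\diamond}_q(\bx,\by)}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\begin{document}
\title{Error Bounds and H\"older Metric Subregularity:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kruger's theorem identifying the modulus of H\"older metric subregularity of a set-valued mapping with its uniform strict slope is proved directly from the definitions, in full generality. The nontrivial half rests on a single inequality, which is first summed and then passed to the limit. No variational principle or other auxiliary result is quoted. The same argument gives the corresponding theorem on error bounds. Local and subdifferential criteria are deduced, and an example shows that the latter can fail for a nonsmooth norm.
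\end{abstract}

\section{Introduction}

This article gives a short self-contained proof of the main theorem of Kruger \cite[Theorem~2]{KruH}, the exact slope formula on which the classification of H\"older metric subregularity criteria in that paper is built.

Let $F:X\rightrightarrows Y$ be a set-valued mapping between metric spaces, let $(\bx,\by)$ be a point of its graph $\gph F$, and let $q\in(0,1]$. One calls $F$ \emph{H\"older metrically subregular} of order $q$ at $(\bx,\by)$ with constant $\tau>0$ when
\begin{equation}\label{HMS}
\tau d(x,F^{-1}(\by))\le d(y,\by)^q
\quad\text{for all $x$ near $\bx$ and all }y\in F(x).
\end{equation}
The theorem expresses the supremum of such constants through the rates at which $d(y,\by)^q$ can be decreased within the graph.

Criteria of this type, stated in terms of slopes, go back to Ioffe \cite{Iof} and Az\'e and Corvellec \cite{AzeCor}; for nonlocal slopes, see \cite{NgaThe,FHKO}. In \cite{KruH}, the theorem is deduced from an error bound theorem for functions of two variables \cite[Theorem~4.1]{KruE}, which depends on the Ekeland variational principle \cite{Eke}. The shortest later treatment known to us is due to Cuong and Kruger \cite[Proposition~3.1 and Theorem~3.2]{CuoKru}. It concerns a lower semicontinuous function of one variable and also quotes Ekeland's principle for the essential step.

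We keep the outline common to these works. For one inequality, the slope is tested on solutions. For the other, a point violating \eqref{HMS} is moved to a point of small slope without reaching the solution set. The simplification is in the move: we take inexact proximal steps on the whole graph and pass to the limit in the inequality defining the step.

Such steps have a history. Proximal iterations with summable errors are classical \cite{Roc}, and links between proximal steps and Ekeland's principle appear in \cite{AttSou,DomVil}. The closest construction we know is that of Khanh, Kruger and Thao \cite[Theorem~2.13]{KKT}, who use the same distance-penalized problems to derive Ekeland's principle from their induction theorem. Another iterative substitute for the principle is studied in \cite{IKZ}. Thus we claim no new variational principle. The contribution is a complete proof of the theorem that needs no intermediate statement; Remark~\ref{R1} lists the steps that disappear.

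All given metrics are written as $d$, and $B_\delta(x)$ is a closed ball. We put $\alpha_+:=\max\{\alpha,0\}$ and $\inf\emptyset:=+\infty$. The supremum of an empty set of nonnegative numbers is $0$.

Section~\ref{S2} contains the definitions, and Section~\ref{S3} the theorem with its entire proof. The other two sections are complements. Section~\ref{S4} treats functions of two variables, and Section~\ref{S5} local and subdifferential criteria.

\section{H\"older metric subregularity and slopes}\label{S2}

\subsection{The modulus}

Throughout, we write
\[
S:=F^{-1}(\by),\qquad g(x,y):=d(y,\by)^q .
\]
The \emph{modulus} $\sr$ is the supremum of the numbers $\tau>0$ satisfying \eqref{HMS}. Equivalently, it is the lower limit of $d(\by,F(x))^q/d(x,S)$ as $x\to\bx$ with $x\notin S$, a quotient with zero denominator being read as $+\infty$.

\subsection{Nonlocal slopes}

For each $\rho>0$, fix an \emph{admissible} metric $d_\rho$ on $X\times Y$, that is, one with
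\begin{equation}\label{adm}
\max\{d(x,u),\rho d(y,v)\}\le d_\rho((x,y),(u,v))\le d(x,u)+\rho d(y,v),
\end{equation}
and set
\[
G_\rho:=\{(x,y)\in\gph F\mid x\notin S,\ d(x,\bx)<\rho,\ d(y,\by)<\rho\}.
\]
The \emph{nonlocal $(q,\rho)$-slope} at $z\in\gph F$ and the \emph{uniform strict $q$-slope} are
\[
|\nabla F|^\diamond_{q,\rho}(z):=\sup_{w\in\gph F\setminus\{z\}}
\frac{[g(z)-g(w)]_+}{d_\rho(w,z)},
\qquad
\uss:=\liminf_{\rho\downarrow0}\,\inf_{z\in G_\rho}|\nabla F|^\diamond_{q,\rho}(z).
\]
For the maximum metric, which is the default in \cite{KruH}, the infimum is monotone in $\rho$, so the lower limit is a limit. Under the assumptions of part (ii) below, the proof shows that it is a limit for every admissible choice.

\section{The slope characterization}\label{S3}

\begin{theorem}[{\cite[Theorem~2]{KruH}}]\label{T1}
For any choice of admissible metrics,
\begin{enumerate}
\item $\sr\le\uss$;
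\item equality holds if $X$ and $Y$ are complete and $\gph F$ is locally closed near $(\bx,\by)$, i.e., meets some closed neighbourhood of this point in a closed set.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $0<\tau<\sr$. For small $\rho<1$, every $z=(x,y)\in G_\rho$ satisfies $\tau d(x,S)\le g(z)$ and $0<d(y,\by)\le g(z)$. Testing the slope on the points $w=(u,\by)$ with $u\in S$, we get
\begin{equation}\label{easy}
|\nabla F|^\diamond_{q,\rho}(z)\ge\frac{g(z)}{d(x,S)+\rho d(y,\by)}\ge\frac1{\tau^{-1}+\rho}.
\end{equation}
Let $\rho\downarrow0$ and then $\tau\uparrow\sr$.

(ii) Let $\sr<\tau<\infty$, and let $\rho>0$ be so small that the set $\gph F\cap(B_\rho(\bx)\times B_\rho(\by))$ is closed. It suffices to find a $z\in G_\rho$ with $|\nabla F|^\diamond_{q,\rho}(z)\le\tau$.

Since \eqref{HMS} fails, there is a $z_0=(x_0,y_0)\in\gph F$ with $g(z_0)<\tau d(x_0,S)$ and $d(x_0,\bx)<\min\{\rho/2,\rho^q/\tau\}$. Take numbers $\eps_k>0$ such that
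\[
c:=g(z_0)+\sum_{k=0}^\infty\eps_k<\tau d(x_0,S).
\]
Given $z_k$, let $z_{k+1}=(x_{k+1},y_{k+1})\in\gph F$ minimize the nonnegative function $g+\tau d_\rho(\cdot,z_k)$ on $\gph F$ to within $\eps_k$:
\begin{equation}\label{step}
g(z_{k+1})+\tau d_\rho(z_{k+1},z_k)\le g(w)+\tau d_\rho(w,z_k)+\eps_k
\quad\text{for all }w\in\gph F.
\end{equation}
Putting $w=z_k$ and summing, we obtain
\begin{equation}\label{sum}
g(z_n)+\tau\sum_{k<n}d_\rho(z_{k+1},z_k)\le c\quad\text{for all }n.
\end{equation}
Hence $(z_n)$ is a Cauchy sequence and has a limit $z\in X\times Y$. By \eqref{adm} and \eqref{sum}, if $(x,y)$ is any of the points $z_n$ or their limit, then
\[
d(y,\by)^q+\tau d(x,x_0)\le c<\tau d(x_0,S)\le\tau d(x_0,\bx),
\]
and so $x\notin S$, $d(x,\bx)<\rho$ and $d(y,\by)<\rho$. By the choice of $\rho$, the limit belongs to $\gph F$. Thus $z\in G_\rho$. Letting $k\to\infty$ in \eqref{step} gives
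\begin{equation}\label{lim}
g(z)\le g(w)+\tau d_\rho(w,z)\quad\text{for all }w\in\gph F,
\end{equation}
that is, $|\nabla F|^\diamond_{q,\rho}(z)\le\tau$.
\end{proof}

\begin{remark}\label{R1}
Three steps needed to reach Theorem~\ref{T1} along the lines of \cite{KruH,KruE} or \cite{CuoKru} are absent.

1) \emph{A separate proof of Ekeland's principle.} Inequality \eqref{lim} is the non-strict Ekeland inequality. The usual proof of the principle introduces a partial order, checks that its lower sections are closed and nested, minimizes approximately over successive sections, and shows that they shrink to a point. Here \eqref{lim} is just the limit of \eqref{step}. There is no order to respect, and $g(z_k)$ is even allowed to increase.

2) \emph{Localization.} A locally closed graph need not be complete. The principle must therefore be applied to a closed piece of it, whereas the nonlocal slope involves the whole graph, so distant points need an additional estimate. Here \eqref{step} holds on the whole graph from the start, and closedness is used for one convergent sequence only.

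3) \emph{Transfer between settings.} No modulus or slope of an auxiliary function has to be compared with that of $F$. Independence of the admissible metric, a separate statement in \cite[Proposition~4.2]{KruE}, is included, since only \eqref{adm} was used.
\end{remark}

\section{Error bounds and slopes}\label{S4}

The theorem from which Theorem~\ref{T1} was originally derived has the same proof. Let $f:X\times Y\to\R\cup\{+\infty\}$ satisfy $f(\bx,\by)=0$ and
\[
\text{(P1)}\quad f(x,y)>0\ \text{ for }y\ne\by,
\qquad
\text{(P2)}\quad \liminf_{f(x,y)\downarrow0}\frac{f(x,y)}{d(y,\by)}>0.
\]
Put $S(f):=\{x\mid f(x,\by)\le0\}$. Let $\Er f(\bx,\by)$ be the supremum of the $\tau>0$ such that $\tau d(x,S(f))\le f_+(x,y)$ for all $x$ near $\bx$ and all $y$. Writing $z=(x,y)$, set
\[
\overline{|\nabla f|}{}^\diamond(\bx,\by):=\liminf_{\rho\downarrow0}\
\inf_{d(x,\bx)<\rho,\ 0<f(z)<\rho}\ \sup_{w\ne z}\frac{[f(z)-f_+(w)]_+}{d_\rho(w,z)}.
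\]

\begin{theorem}[{\cite[Theorem~4.1]{KruE}, \cite[Theorem~1]{KruH}}]
One has $\Er f(\bx,\by)\le\overline{|\nabla f|}{}^\diamond(\bx,\by)$, with equality if $X$ and $Y$ are complete and $f_+$ is lower semicontinuous near $(\bx,\by)$.
\end{theorem}

\begin{proof}
In the preceding proof, replace $g$, $S$ and $\gph F$ by $f_+$, $S(f)$ and $\{f<\infty\}$. By (P1) and (P2), there is an $M>0$ such that $d(y,\by)\le Mf_+(x,y)$ whenever $f_+(x,y)<1/M$. So \eqref{easy} holds for small $\rho$ with the final bound $1/(\tau^{-1}+M\rho)$, which proves the inequality.

For the converse, fix $\tau>\Er f(\bx,\by)$ and $\rho>0$. There is a $z_0$ with $f_+(z_0)<\tau d(x_0,S(f))$ and with $\delta:=d(x_0,\bx)$ as small as we please. Define $(z_k)$ by \eqref{step}. By \eqref{sum}, we have $f_+(z_k)<\tau\delta$, and $z_k\to z=(x,y)$ with $x\notin S(f)$ and $d(x,\bx)<2\delta$. Also $d(y,\by)\le M\tau\delta$ if $\tau\delta<1/M$. For small $\delta$, therefore, $d(x,\bx)<\rho$ and $f_+$ is lower semicontinuous at $z$. The latter gives $f_+(z)\le\tau\delta<\rho$ and permits the passage from \eqref{step} to \eqref{lim}. Finally, $f(z)>0$ by (P1), because $x\notin S(f)$.
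\end{proof}

\section{Criteria of H\"older metric subregularity}\label{S5}

In this section, $d_\rho$ is the maximum metric and $\xi(y):=d(y,\by)^{1-q}/q$. For $z=(x,y)\in\gph F$ with $y\ne\by$, the local slope of \cite{KruH} is
\[
|\nabla F|_\rho(z):=\limsup_{\substack{w=(u,v)\to z\\ w\in\gph F\setminus\{z\}}}
\frac{[d(y,\by)-d(v,\by)]_+}{d_\rho(w,z)}.
\]
In normed spaces, let $N$ denote the Fr\'echet normal cone, $\B^*$ the closed dual unit ball, and $J(v)$ the subdifferential of the norm at $v\ne0$. The coderivative and the subdifferential slope are
\begin{gather*}
D^*F(z)(y^*):=\{x^*\mid(x^*,-y^*)\in N_{\gph F}(z)\},\\
|\partial F|_\rho(z):=\inf\{\|x^*\|\mid x^*\in D^*F(z)(J(y-\by)+\rho\B^*)\}.
\end{gather*}
The corresponding \emph{modified strict $q$-slopes} are
\begin{align*}
\overline{|\nabla F|}{}^+_q(\bx,\by)&:=\lim_{\rho\downarrow0}\inf_{z\in G_\rho}
\max\left\{\frac{|\nabla F|_\rho(z)}{\xi(y)},\frac{g(z)}{d(x,\bx)}\right\},\\
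\overline{|\partial F|}{}^+_q(\bx,\by)&:=\lim_{\rho\downarrow0}\inf_{z\in G_\rho}
\max\left\{\frac{|\partial F|_{\xi(y)\rho}(z)}{\xi(y)},\frac{g(z)}{d(x,\bx)}\right\}.
\end{align*}

For the second one, we need three standard facts. Suppose that a convex Lipschitz function $h$ on a Banach space attains its minimum over a set $\Omega$ at $z$, and that $\Omega$ is locally closed near $z$.
\begin{itemize}
\item[(A)] If $\Omega$ is convex near $z$, then $0\in\partial h(z)+N_\Omega(z)$ \cite[Theorem~2.8.7]{Zal}.
\item[(B)] If the space is Asplund, then for every $\eps>0$ there are $z'\in\Omega$ and $z''$, both within $\eps$ of $z$, with $0\in\partial h(z'')+N_\Omega(z')+\eps\B^*$ (Fabian's fuzzy sum rule; see \cite[Theorem~2.33]{Mor}).
\item[(C)] If a Banach space is \emph{Fr\'echet smooth}, i.e., its norm is Fr\'echet differentiable away from $0$, then it is Asplund, and $J$ is single-valued and norm-to-norm continuous away from $0$ \cite[Chapter~2]{Phe}.
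\end{itemize}

\begin{corollary}\label{C1}
Under the assumptions of Theorem~\ref{T1}{\rm(ii)},
\begin{enumerate}
\item $\overline{|\nabla F|}{}^+_q(\bx,\by)\le\sr$;
\item $\overline{|\partial F|}{}^+_q(\bx,\by)\le\sr$ if $X$ and $Y$ are Banach spaces and either $\gph F$ is convex near $(\bx,\by)$, or $X$ is Asplund and $Y$ is Fr\'echet smooth.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\sr<\tau<\gamma$, let $\rho\in(0,1)$ be small, and choose $\eta\in(0,\rho)$ with $\tau\eta<\rho$. The proof of Theorem~\ref{T1} gives a $z=(x,y)\in G_\eta$ which has $d(x,S)>0$ and satisfies \eqref{lim} with $\eta$ in place of $\rho$. Since $\tau\eta d(y,\by)<g(z)$, taking $w=(\bx,\by)$ there yields $g(z)\le\tau d(x,\bx)$. By the concavity of $t\mapsto t^q$,
\[
g(u,v)-g(z)\le\bigl(d(v,\by)-d(y,\by)\bigr)/\xi(y).
\]
Hence $z$ minimizes over $\gph F$ the function
\[
h(u,v):=d(v,\by)+\tau\xi(y)\,d_\eta((u,v),z).
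\]
As $d_\eta\le d_\rho$, we get $|\nabla F|_\rho(z)\le\tau\xi(y)$, and (i) follows.

In normed spaces, $h$ is convex and Lipschitz, and for $v\ne\by$,
\[
\partial h(u,v)\subset\tau\xi(y)\B^*\times\bigl(J(v-\by)+\tau\eta\xi(y)\B^*\bigr).
\]
In the convex case, (A) gives $|\partial F|_{\xi(y)\rho}(z)\le\tau\xi(y)$. In the smooth case, (B) gives $z'=(x',y')\in\gph F$ and $y''$, within $\eps$ of $z$ and $y$ respectively, and $x^*\in D^*F(z')(y^*)$ with
\[
\|x^*\|\le\tau\xi(y)+\eps,\qquad\|y^*-J(y''-\by)\|\le\tau\eta\xi(y)+\eps.
\]
For small $\eps$, we have $z'\in G_\rho$, and the continuity of $g$, $\xi$ and $J$ yields
\[
g(z')<\gamma d(x',\bx),\qquad\|x^*\|<\gamma\xi(y'),\qquad\|y^*-J(y'-\by)\|<\rho\xi(y').
\]
In both cases $\overline{|\partial F|}{}^+_q(\bx,\by)\le\gamma$, and (ii) follows.
\end{proof}

Keeping only one term of a maximum can only decrease these slopes. Theorem~\ref{T1} and Corollary~\ref{C1} therefore establish the sufficiency of conditions (a)--(d), (g) and (h) of \cite[Corollary~4]{KruH}. The remaining conditions (e), (f) and (i) are stated there without convexity or smoothness of the norm. In that generality they are not sufficient, as the next example shows. This does not affect Theorem~\ref{T1}.

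\begin{example}
Let $q=1$, $X=\R$, $Y=\R^2$ with the maximum norm, $(\bx,\by)=(0,0)$, and
\[
F(x):=\{y\mid 3y_1+y_2\ge4x^2\}\cup\{y\mid y_1+3y_2\ge4x^2\}.
\]
The graph is closed, $S=\{0\}$ and $(x^2,x^2)\in F(x)$. So the modulus is $0$.

Let $(x,y)\in\gph F$, $x\ne0$ and $\rho<1/5$. We claim that
\begin{equation}\label{empty}
D^*F(x,y)(J(v)+\rho\B^*)=\emptyset\quad\text{for all $v$ near $y$}.
\end{equation}
This is clear if $N_{\gph F}(x,y)=\{0\}$. The normals to the two closed pieces of the graph are nonnegative multiples of $(8x,-3,-1)$ and $(8x,-1,-3)$, respectively. A nonzero Fr\'echet normal can therefore exist only at a point lying in exactly one piece, on its boundary. By symmetry, assume $3y_1+y_2=4x^2>y_1+3y_2$. Then $D^*F(x,y)(y^*)\ne\emptyset$ forces $y^*=(3t,t)$ with $t\ge0$. For $v$ near $y$ we have $v_2<v_1$, so every $j\in J(v)$ has $j_2\le0$ and $\|j\|_1=1$. The inequality $\|y^*-j\|_1\le\rho$ would give $t\le\rho$ and $4t\ge1-\rho$, which is impossible. This proves \eqref{empty}.

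By \eqref{empty}, all four strict subdifferential slopes of \cite{KruH}, including the approximate ones, equal $+\infty$, and the limiting outer coderivative defined there has empty graph. Thus conditions (e), (f) and (i) hold, although $F$ is not metrically subregular at $(0,0)$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AttSou} Attouch, H., Soubeyran, A.: Local search proximal algorithms as decision dynamics with costs to move. Set-Valued Var. Anal. \textbf{19}, 157--177 (2011)

\bibitem{AzeCor} Az\'e, D., Corvellec, J.-N.: Characterizations of error bounds for lower semicontinuous functions on metric spaces. ESAIM Control Optim. Calc. Var. \textbf{10}, 409--425 (2004)

\bibitem{CuoKru} Cuong, N.D., Kruger, A.Y.: Error bounds revisited. Optimization \textbf{71}, 1021--1053 (2022). arXiv:2012.03941

\bibitem{DomVil} Dom\'inguez Corella, A., Villegas-Acu\~na, A.: The Br{\o}ndsted--Rockafellar theorem in geodesic spaces. arXiv:2606.00283 (2026)

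\bibitem{Eke} Ekeland, I.: On the variational principle. J. Math. Anal. Appl. \textbf{47}, 324--353 (1974)

\bibitem{FHKO} Fabian, M.J., Henrion, R., Kruger, A.Y., Outrata, J.V.: About error bounds in metric spaces. In: Operations Research Proceedings 2011, pp. 33--38. Springer, Berlin (2012)

\bibitem{Iof} Ioffe, A.D.: Metric regularity and subdifferential calculus. Russian Math. Surveys \textbf{55}, 501--558 (2000)

\bibitem{IKZ} Ivanov, M., Kamburova, D., Zlateva, N.: On Long Orbit Empty Value (LOEV) principle. arXiv:2407.07189 (2024)

\bibitem{KKT} Khanh, P.Q., Kruger, A.Y., Thao, N.H.: An induction theorem and nonlinear regularity models. SIAM J. Optim. \textbf{25}, 2561--2588 (2015). arXiv:1410.3032

\bibitem{KruH} Kruger, A.Y.: Error bounds and H\"older metric subregularity. Set-Valued Var. Anal. \textbf{23}, 705--736 (2015). Statements are cited from arXiv:1411.6414

\bibitem{KruE} Kruger, A.Y.: Error bounds and metric subregularity. Optimization \textbf{64}, 49--79 (2015). arXiv:1405.1130

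\bibitem{Mor} Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)

\bibitem{NgaThe} Ngai, H.V., Th\'era, M.: Error bounds in metric spaces and application to the perturbation stability of metric regularity. SIAM J. Optim. \textbf{19}, 1--20 (2008)

\bibitem{Phe} Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Springer, Berlin (1993)

\bibitem{Roc} Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. \textbf{14}, 877--898 (1976)

\bibitem{Zal} Z\u alinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, River Edge (2002)

\end{thebibliography}
\end{document}
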